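# How Far Does the Tree-Re-Weighted Bound Extend? Small-Set Forest Constraints & an Isoperimetric Formula for the Exact Fractional Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional Belief Propagation (FBP) joins the Tree Re-Weighted (TRW) upper bound on the partition function $Z$ of an attractive Ising model, at $\lambda=0$, to the Belief Propagation (BP) lower bound, at $\lambda=1$. It is exact at some intermediate $\lambda_*$. We ask how small $\lambda_*$ can be when only the graph is known. TRW requires the edge weights to satisfy a forest constraint on every set of nodes. We prove that small sets suffice: if the constraints hold on sets of at most $k$ nodes, then the upper bound on $\log Z$ holds up to $\frac32k^{-1/6}$ per spin, for all graphs, temperatures and fields. A converse characterizes the weights that give an upper bound to leading exponential order. As a consequence, on graphs converging locally to a vertex- and edge-transitive graph of degree $d$ and edge-isoperimetric constant $\iota$, the worst-case limit of $\lambda_*$ is exactly
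$$\lambda_c=\frac{2\iota}{(d-2)(d-\iota)}.$$
Thus, on such graphs, the upper bound survives a positive distance into the non-convex regime precisely when the limit is non-amenable. A double cover extends the improved bounds to interactions of arbitrary sign.

## 1 Introduction

Variational methods estimate the partition function of an Ising model on $N$ spins by replacing its entropy with node entropies minus weighted mutual informations of edges. Unit weights give BP, which is a lower bound for attractive models (Ruozzi, 2012). Edge appearance probabilities of a random spanning tree give TRW, which is an upper bound (Wainwright et al., 2005). Behjoo & Chertkov (2024) interpolate linearly between these choices and study the parameter $\lambda_*$ at which the estimate $Z^{(\lambda)}$ equals $Z$. They find very different values on grids and on complete graphs, and they locate $\lambda_*$ by computing or sampling $Z$.

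This manuscript asks what the graph alone guarantees. *Up to which $\lambda$ does $Z^{(\lambda)}$ remain an upper bound, to leading exponential order, for every attractive model on the graph?*

One might expect the answer to be zero. TRW weights sum to $N-1$, and the free energy loses convexity once their sum exceeds $N$. On a regular graph of degree at least three, any fixed $\lambda>0$ adds weight of order $N$. We show that this global excess is harmless, and that only excess on small sets matters.

### 1.1 Relation to Prior Work

- Fractional free energies are due to Wiegerinck & Heskes (2002). Loh & Wibisono (2014) show that they are convex exactly when every set $S$ of nodes spans weight at most $|S|$. Our upper bounds hold far outside this region. For attractive models the non-convex optimum can still be approximated efficiently by graph cuts (Weller, 2015).
- For permanents, Chertkov & Yedidia (2013) conjectured how far the upper bound persists along a fractional family, and Anari & Rezaei (2019) proved the conjectured bound. We know of no Ising counterpart.
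- Weller & Jebara (2014) bound the underestimate of $\log Z$ by clamping nodes until no cycle remains. On expanders this costs order $N$.
- BP is asymptotically exact for ferromagnets with a uniform field on locally tree-like graphs (Dembo & Montanari, 2010; Dembo et al., 2013). That setting is the endpoint $\lambda_c=1$ of our formula. Our subject is the remaining range, where every edge may lie on a short cycle.
- We borrow three general ideas. The first is to track information while revealing spins (Montanari, 2008; Raghavendra & Tan, 2012). The second is to trade a little entropy for a covariance bound (Eldan, 2020). The third is to combine a field perturbation with ferromagnetic positivity (see, e.g., Barbier et al., 2020). The double cover in Section 6.4 is that of Ruozzi & Jebara (2014).

### 1.2 This Manuscript's Contribution

- Theorem 3.1 derives the upper bound from forest constraints on small sets, with no assumption on degrees, couplings or fields. It rests on an entropy inequality, Theorem 3.2.
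- Theorem 4.1 shows that the worst-case underestimate of $\log Z$ is $o(N)$ if and only if a packing number of violated constraints is $o(N)$.
- Theorem 5.1 identifies the worst-case limit of $\lambda_*$ as $\lambda_c$.
- Section 6 treats hyperbolic lattices, expanders, complete graphs and mixed interactions.

## 2 Technical Preliminaries

### 2.1 Ising Models and the Fractional Free Energy

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a simple graph with $N$ nodes. For $x\in\{\pm1\}^{\mathcal V}$ put
$$E(x)=-\sum_{\{a,b\}\in\mathcal E}J_{ab}x_ax_b-\sum_a h_ax_a,\qquad Z=Z(J,h)=\sum_x e^{-E(x)}.$$
The model is *attractive* if all $J_{ab}\ge0$. The fields may have any signs.

A *belief* $\mathcal B$ consists of node distributions $\mathcal B_a$ and edge distributions $\mathcal B_{ab}$ with marginals $\mathcal B_a,\mathcal B_b$. Write $E(\mathcal B)$ for its average energy, $H$ for entropy and $I$ for mutual information. For weights $\rho\in[0,1]^{\mathcal E}$ define
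$$F_\rho(\mathcal B)=E(\mathcal B)-\sum_aH(\mathcal B_a)+\sum_{\{a,b\}\in\mathcal E}\rho_{ab}I(\mathcal B_{ab}),\qquad \log Z_\rho=-\min_{\mathcal B}F_\rho(\mathcal B).$$
The minimum is always the global one. A scalar subscript denotes a constant weight.

### 2.2 Forest Constraints

Let $\mathcal E(S)$ be the set of edges with both ends in $S$, and let $\rho(S)$ be their total weight. The *forest constraint* on a nonempty set $S$ is
$$\rho(S)\le|S|-1.\tag{1}$$
For an integer $k\ge2$, we call $\rho$ **$k$-feasible** if (1) holds whenever $1\le|S|\le k$. We use the following facts.

**(F1)** Since $0\le I\le\log2$, the quantity $Z_\rho$ is non-increasing in each weight, and $|\log Z_\rho-\log Z_{\rho'}|\le\|\rho-\rho'\|_1\log2$.

**(F2)** A point mass at a ground state gives $\log Z_\rho\ge-\min_xE(x)\ge\log Z-N\log2$.

**(F3)** If (1) holds for all nonempty $S$, then $\rho$ is an average of indicators of forests (Edmonds, 1971). In that case $F_\rho$ is convex and $Z\le Z_\rho$ (Wainwright et al., 2005). We call such $\rho$ a *TRW weight*.

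**(F4)** Attractive models satisfy $Z_1\le Z$ (Ruozzi, 2012).

**(F5)** In an attractive model any two spins have nonnegative covariance (Fortuin et al., 1971). Fixing some spins leaves an attractive model on the others.

**(F6)** If two spins have means $m_a,m_b\in(-1,1)$ and covariance $t$, then Pinsker's inequality and the $\chi^2$ bound give
$$\frac{t^2}{2}\le I\le\frac{t^2}{(1-m_a^2)(1-m_b^2)}.$$

## 3 Upper Bound from Small-Set Constraints

**Theorem 3.1 [Small-Set TRW Bound].** Let the model be attractive and let $\rho$ be $k$-feasible. Put $w=\rho(\mathcal V)/N$ and
$$\varepsilon=\min\Big\{\tfrac32k^{-1/6},\ 2(w/k)^{1/3}\Big\}.$$
There is a distribution on $\{\pm1\}^{\mathcal V}$ whose marginals $\mathcal B$ satisfy $-F_\rho(\mathcal B)\ge\log Z-\varepsilon N$. In particular,
$$\log Z\le\log Z_\rho+\varepsilon N.$$

The usual TRW proof evaluates $F_\rho$ at the true marginals. This fails here. In a mixture of two ordered phases, every edge pays for the same global bit, and the fractional entropy can be negative of order $N$. The next theorem shows that fluctuation of the total magnetization is the only obstruction.

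**Theorem 3.2 [Entropy Inequality].** Let $X$ follow an attractive Ising distribution, and write $I_{ab}=I(X_a;X_b)$. For every $k$-feasible $\rho$ and every $\tau>0$,
$$\sum_{\{a,b\}\in\mathcal E}\rho_{ab}(I_{ab}-\tau)_+\le\sum_aH(X_a)-H(X)+\frac{\operatorname{Var}(\sum_aX_a)}{4k\tau}.$$

*Proof.* See Appendix A. ∎

The obstruction can be removed cheaply by changing the fields.

**Lemma 3.3 [Selecting a Phase].** For any Ising model and any $\eta\in(0,1)$, there is an Ising distribution $\mu$ with the same couplings such that
$$H(\mu)-\mathbb E_\mu E\ge\log Z-\eta N\log2,\qquad \operatorname{Cov}_\mu(X)\preceq\eta^{-1}\operatorname{diag}(\operatorname{Var}_\mu X_a).$$
Here $E$ and $Z$ refer to the original model.

*Proof.* Over product distributions $q$, maximize
$$Q(q)=\sum_xe^{-E(x)}\prod_aq_a(x_a)^\eta.$$
As a function of one coordinate $t=q_a(+1)$, this has the form $At^\eta+B(1-t)^\eta$ with $A,B>0$. A maximizer is therefore interior, and we may write $q_a(x_a)=e^{\theta_ax_a}/(2\cosh\theta_a)$. Then
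$$\log Q=\log Z(J,h+\eta\theta)-\eta\sum_a\log(2\cosh\theta_a).$$
Let $\mu$ be the Ising distribution with fields $h+\eta\theta$ at the maximizer. The first-order condition is $\mathbb E_\mu X_a=\tanh\theta_a$, that is, $q_a=\mu_a$. The second-order condition is $\eta^2\operatorname{Cov}_\mu(X)\preceq\eta\operatorname{diag}(1-\tanh^2\theta_a)$, which is the covariance bound.

Since $\mu=e^{-E}\prod_aq_a^\eta/Q$, we have
$$H(\mu)-\mathbb E_\mu E=\log Q+\eta\sum_aH(\mu_a)\ge\log Q.$$
Comparison with the uniform $q$ gives $Q\ge2^{-\eta N}Z$. ∎

*Proof of Theorem 3.1.* Take $\mu$ from Lemma 3.3, with marginals $\mathcal B$ and correlation matrix $R$. The lemma gives
$$\operatorname{Var}_\mu\Big(\sum_aX_a\Big)\le N/\eta,\qquad\sum_{a,b}R_{ab}\le N/\eta.$$
By (F5) and (F6), $R_{ab}\ge0$ and $I_{ab}\le R_{ab}^2$. Hence $\min(I_{ab},\tau)\le\sqrt\tau R_{ab}$, and
$$\sum_{\{a,b\}\in\mathcal E}\rho_{ab}\min(I_{ab},\tau)\le N\min\Big\{\frac{\sqrt\tau}{2\eta},\ \tau w\Big\}.$$
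Add this to Theorem 3.2 and use the first inequality of Lemma 3.3. The result is
$$\frac{\log Z+F_\rho(\mathcal B)}N\le\eta\log2+\frac1{4k\tau\eta}+\min\Big\{\frac{\sqrt\tau}{2\eta},\ \tau w\Big\}.$$
With $\eta=k^{-1/6}$ and $\tau=k^{-2/3}$, the right side is at most $(\log2+\frac34)k^{-1/6}<\frac32k^{-1/6}$.

Now let $u=(w/k)^{1/3}$. If $0<u<1$, the choice $\eta=u$, $\tau=u/(2w)$ gives at most $(1+\log2)u<2u$. If $u\ge1$, use the point mass in (F2). If $u=0$, use the original distribution and subadditivity of entropy. ∎

*Remark.* Unit weights are $k$-feasible exactly when the girth exceeds $k$. General $k$-feasible weights are not averages of subgraphs of large girth. For example, the constant $2/k$ is $k$-feasible on the complete graph and has total weight $N(N-1)/k$, while graphs without four-cycles have $O(N^{3/2})$ edges.

## 4 Which Weights Give an Upper Bound

Define the worst-case underestimate
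$$\operatorname{Err}(\rho)=\sup_{J\ge0,\ h}\log(Z/Z_\rho).$$
Let $\operatorname{ex}(S)=(\rho(S)-|S|+1)_+$ be the excess of a nonempty set, and put
$$\nu(\rho)=\max\sum_i\min\{1,\operatorname{ex}(S_i)\},$$
where the maximum is over families of pairwise disjoint nonempty sets.

**Theorem 4.1 [Characterization].** For every graph and every $\rho\in[0,1]^{\mathcal E}$,
$$\nu(\rho)\log2\ \le\ \operatorname{Err}(\rho)\ \le\ 4N\big(\nu(\rho)/N\big)^{1/8}.$$
Consequently, along any sequence of weighted graphs, $\operatorname{Err}(\rho)=o(N)$ if and only if $\nu(\rho)=o(N)$.

*Proof.* See Appendix B. ∎

The lower bound comes from disjoint, strongly coupled clusters in zero field. So if any attractive model violates the upper bound by order $N$, one of these elementary models does too.

*Remark.* Disjoint cycles of length $k+1$ with unit weights are $k$-feasible and have $\nu=N/(k+1)$. The error in Theorem 3.1 therefore cannot be reduced below $(\log2)/(k+1)$.

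## 5 The Smallest Exact Fractional Parameter

We follow the edge-uniform interpolation of Behjoo & Chertkov (2024):
$$\rho^{(0)}=\frac{N-1}{|\mathcal E|},\qquad\rho^{(\lambda)}=\rho^{(0)}+\lambda(1-\rho^{(0)}),\qquad Z^{(\lambda)}=Z_{\rho^{(\lambda)}}.$$
For an attractive model let $\lambda_*=\min\{\lambda\in[0,1]:Z^{(\lambda)}\le Z\}$. This exists by (F1) and (F4). It satisfies $Z^{(\lambda_*)}=Z$ whenever $\lambda_*>0$ or $\rho^{(0)}$ is a TRW weight.

Let $\Gamma$ be an infinite, connected, vertex- and edge-transitive graph of degree $d\ge3$. Its edge-isoperimetric constant is
$$\iota=\inf_{0<|S|<\infty}\frac{|\partial S|}{|S|},$$
where $\partial S$ is the set of edges leaving $S$. The graph is *non-amenable* if $\iota>0$.

Let $\mathcal G_n$ be finite graphs of maximum degree at most $d$ that *converge locally* to $\Gamma$. This means that, for each $r$, all but $o(N)$ nodes have a rooted $r$-ball isomorphic to that of $\Gamma$. Call a sequence of attractive models on $\mathcal G_n$ *non-degenerate* if, for some constant $C$, all $J_{ab},|h_a|\le C$ and $\sum J_{ab}\ge N/C$. Some such condition is needed to discuss $\lambda_*$, since $Z^{(\lambda)}$ is constant when $J=0$.

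**Theorem 5.1 [Isoperimetric Formula].** Put $\lambda_c=\dfrac{2\iota}{(d-2)(d-\iota)}$.

(a) If $0\le\lambda\le\lambda_c$, then $\log Z\le\log Z^{(\lambda)}+o(N)$, uniformly over attractive models on $\mathcal G_n$.

(b) If $\lambda_c<\lambda\le1$, then some non-degenerate zero-field sequence has $\log Z\ge\log Z^{(\lambda)}+cN$ for a constant $c>0$ and all large $n$.

(c) The infimum of $\liminf_n\lambda_*$ over non-degenerate sequences equals $\lambda_c$.

Part (c) uses a lower bound on the slope of the fractional free energy.

**Lemma 5.2 [Strict Monotonicity].** Suppose an attractive model has maximum degree at most $d$ and $J_{ab},|h_a|\le C$. There is $c=c(C,d)>0$ such that, whenever $\rho\le\rho'$ in $[0,1]^{\mathcal E}$,
$$\log Z_\rho-\log Z_{\rho'}\ge c\sum_{\{a,b\}\in\mathcal E}(\rho'_{ab}-\rho_{ab})J_{ab}^2.$$

*Proofs.* See Appendix C. ∎

## 6 Use Cases

### 6.1 Graphs of Degree Four

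The following limits all have $\rho^{(0)}\to1/2$. The hyperbolic value of $\iota$ is from Häggström et al. (2002).

| Local limit | $\iota$ | $\lambda_c$ |
|---|---|---|
| Square lattice | $0$ | $0$ |
| Line graph of the cubic tree | $1$ | $1/3$ |
| Hyperbolic tiling with four pentagons at each node | $2/\sqrt3$ | $1/(2\sqrt3-1)\approx0.406$ |
| Regular tree | $2$ | $1$ |

In particular, the large values of $\lambda_*$ observed on grids reflect the distribution of the couplings. The grid itself guarantees no positive value.

### 6.2 Expanders

**Corollary 6.1 [Spectral Weight].** Let $\mathcal G$ be $d$-regular, with $N\ge2d$ and second adjacency eigenvalue at most $\sigma$, where $\sigma\ge0$. Every attractive model on $\mathcal G$ satisfies
$$\log Z\le\log Z_{2/(\sigma+2)}+2(dN)^{2/3}.$$

*Proof.* Let $1\le s=|S|\le k=\lfloor N/d\rfloor$. The eigenvalue bound gives $2|\mathcal E(S)|\le\sigma s+ds^2/N\le(\sigma+1)s$. Also $2|\mathcal E(S)|\le s(s-1)$. Use the first estimate when $s\ge\sigma+2$ and the second otherwise. In both cases $2|\mathcal E(S)|\le(\sigma+2)(s-1)$, so the weight is $k$-feasible. Apply Theorem 3.1 with $w\le d/2$ and $k\ge N/(2d)$. ∎

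This weight exceeds the limiting TRW value $2/d$ whenever $\sigma<d-2$.

### 6.3 Complete Graphs

For constant weights, Lemma 3.3 gives the optimal order of the error directly.

**Lemma 6.2 [Constant Weights].** On $K_N$ with constant weight $r\in(0,1)$,
$$\Big\lfloor\frac N{\lceil2/r\rceil+1}\Big\rfloor\log2\le\operatorname{Err}(r)\le rN\log2.$$

*Proof.* Sets of size $\lceil2/r\rceil+1$ have excess at least one, so Theorem 4.1 gives the lower bound.

For the upper bound, number the nodes and take $\eta=r$ in Lemma 3.3. Maximality of $Q$ says that $\mathbb E_\mu\prod_b(q'_b/\mu_b)^r\le1$ for every product distribution $q'$. Given a law $\pi$ of $X_{<a}$, take $q'_b=\pi_b$ for $b<a$ and $q'_b=\mu_b$ otherwise. The variational formula for relative entropy yields
$$r\sum_{b<a}D(\pi_b\|\mu_b)\le D(\pi\|\mu_{<a}).$$
Let $\pi$ be the conditional law given $X_a$, average over $X_a$, and sum over $a$. This gives $r\sum_{\{a,b\}}I_{ab}\le\sum_aH(X_a)-H(X)$. Hence $\log Z_r\ge H(\mu)-\mathbb E_\mu E\ge\log Z-rN\log2$. ∎

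### 6.4 Mixed Interactions

Given couplings of arbitrary sign, define an attractive model on $\mathcal V\times\{\pm1\}$ as follows. Join $(a,s)$ to $(b,s)$ if $J_{ab}\ge0$, and to $(b,-s)$ if $J_{ab}<0$. Give these edges coupling $|J_{ab}|$ and weight $\rho_{ab}$, and give $(a,s)$ the field $sh_a$. We mark this model by the superscript "cov".

**Corollary 6.3 [Arbitrary Signs].** For every Ising model and every $k$-feasible $\rho$, with $\varepsilon$ as in Theorem 3.1,
$$\log Z\le\tfrac12\log Z^{\rm cov}_\rho+\varepsilon N.$$
Suppose also that $\rho\ge\rho^0$ for a TRW weight $\rho^0$, that degrees are at most $d$, and that $|J_{ab}|,|h_a|\le C$. Then
$$\tfrac12\log Z^{\rm cov}_\rho\le\log Z_{\rho^0}-c(C,d)\sum_{\{a,b\}\in\mathcal E}(\rho_{ab}-\rho^0_{ab})J_{ab}^2.$$

*Proof.* Call the spins at $(a,+1)$ and $(a,-1)$ respectively $x_a$ and $-y_a$. Following Ginibre (1970), put $u=(x+y)/2$ and $v=(x-y)/2$. Minus the energy of the cover is
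$$2\sum J_{ab}u_au_b+2\sum h_au_a+2\sum|J_{ab}|v_av_b.$$
Two independent copies of the original model give the same expression with $J_{ab}$ in place of $|J_{ab}|$. For fixed $u$, the $v_a$ are free signs where $u_a=0$ and vanish elsewhere. Every monomial in $v$ therefore has nonnegative sum. Expanding the exponential shows that $Z^2\le Z^{\rm cov}$.

Take a nonempty set $T$ of at most $k$ nodes of the cover. Let $S_i$ be the set of nodes of $\mathcal G$ with at least $i$ lifts in $T$. Then
$$\rho(T)\le\rho(S_1)+\rho(S_2)\le|S_1|-1+|S_2|=|T|-1.$$
The lifted weight is thus $k$-feasible, with the same $w$, and Theorem 3.1 proves the first claim.

The same count shows that $\rho^0$ lifts to a TRW weight. The free energy of the cover at $\rho^0$ is then convex, so it has a minimizer invariant under $x\leftrightarrow y$. Such a belief is the lift of a belief on $\mathcal G$ and has twice its free energy. Hence $Z^{\rm cov}_{\rho^0}=Z_{\rho^0}^2$. Lemma 5.2, applied to the cover, proves the second claim. ∎

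## 7 Conclusions and Path Forward

For attractive models, small sets alone decide whether a fractional partition function is an upper bound to leading exponential order. Convexity is not required. Along the edge-uniform interpolation on graphs with a vertex- and edge-transitive limit, this gives an exact isoperimetric threshold. Two questions remain open.

- We do not claim that the exponents in Theorem 3.1 are optimal, and its constants are useful only for large $k$. Lemma 6.2 suggests that the true error is $O(1/k)$.
- We do not know whether the double cover is necessary for mixed interactions, or whether $Z_\rho$ itself remains an upper bound to leading exponential order.

## A Proof of Theorem 3.2

### A.1 Level Sets

If $|S|=s>k$, averaging (1) over the $k$-element subsets of $S$ gives $\rho(S)\le s(s-1)/k$. So every nonempty set satisfies
$$\rho(S)\le|S|-1+|S|^2/k.$$
Given $g\in[0,\infty)^{\mathcal V}$, apply this to $S=\{a:g_a>t\}$ and integrate over $0\le t<\max_ag_a$. The integral of $|S|^2$ is $\sum_{a,b}\min(g_a,g_b)\le(\sum_a\sqrt{g_a})^2$. Therefore
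$$\sum_{\{a,b\}\in\mathcal E}\rho_{ab}\min(g_a,g_b)\le\sum_ag_a-\max_ag_a+\frac1k\Big(\sum_a\sqrt{g_a}\Big)^2.\tag{2}$$

### A.2 Revealing the Spins

Number the nodes $1,\dots,N$. Let $\mathcal F_j$ be generated by $X_1,\dots,X_j$, and put $p_a^j=\mathbb P(X_a=1\mid\mathcal F_j)$. For a concave function $\phi$ on $[0,1]$ vanishing at both endpoints, define
$$\Delta_{ja}[\phi]=\phi(p_a^{j-1})-\mathbb E[\phi(p_a^j)\mid\mathcal F_{j-1}]\ge0.$$
Since $p_a^N\in\{0,1\}$, these increments telescope:
$$\sum_j\mathbb E\Delta_{ja}[\phi]=\phi(p_a^0).\tag{3}$$

Let $\mathsf H$ be the binary entropy function and put $f_{ja}=\Delta_{ja}[\mathsf H]$. This is the mutual information of $X_j$ and $X_a$ under the conditional law given $\mathcal F_{j-1}$. Equation (3) gives $\sum_j\mathbb Ef_{ja}=H(X_a)$, and the chain rule gives $\sum_j\mathbb Ef_{jj}=H(X)$. Hence
$$\sum_j\sum_{a\ne j}\mathbb Ef_{ja}=\sum_aH(X_a)-H(X).\tag{4}$$

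Under the same conditional law, the mutual information of $X_j$ with the pair $(X_a,X_b)$ is at least $\max(f_{ja},f_{jb})$. By the chain rule, its expectations sum over $j$ to $H(X_a,X_b)$. Subtracting from $H(X_a)+H(X_b)$ gives
$$I_{ab}\le\sum_j\mathbb E\min(f_{ja},f_{jb}).\tag{5}$$

### A.3 Truncating the Curvature of the Entropy

Put $L=2/\tau$. Write $\mathsf H=\phi+\psi$, where both functions vanish at $0$ and $1$ and
$$-\phi''(p)=\min\Big\{\frac1{p(1-p)},L\Big\}.$$
Both are concave and symmetric about $1/2$. Thus
$$\max\psi=\psi(\tfrac12)=\int_0^{1/2}-p\,\psi''(p)\,dp=\int_0^{1/2}\Big(\frac1{1-p}-Lp\Big)_+dp\le\frac1L.$$
To check the last inequality for $L\ge4$, let $p_0\le1/2$ solve $p_0(1-p_0)=1/L$. The integrand is convex on $[0,p_0]$, falls from $1$ to $0$ there, and vanishes afterwards. Its integral is at most $p_0/2\le1/L$. For $L<4$ the integral equals $\log2-L/8$, and $L/8+1/L\ge1/\sqrt2>\log2$.

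Set $g_{ja}=\Delta_{ja}[\phi]$. Then $0\le g_{ja}\le f_{ja}$ and
$$\min(f_{ja},f_{jb})\le\min(g_{ja},g_{jb})+\Delta_{ja}[\psi]+\Delta_{jb}[\psi].$$
By (3), the last two terms contribute at most $2/L=\tau$ in total to (5). Consequently
$$(I_{ab}-\tau)_+\le\sum_j\mathbb E\min(g_{ja},g_{jb}).\tag{6}$$

### A.4 Using Attractiveness

Let $s_{ja}$ be the conditional standard deviation of $p_a^j$ given $\mathcal F_{j-1}$. Since $-\phi''\le2/\tau$, we have $g_{ja}\le s_{ja}^2/\tau$. Because $X_j$ is binary,
$$p_a^j-p_a^{j-1}=\kappa_{ja}\big(\mathbf 1\{X_j=1\}-p_j^{j-1}\big)$$
with $\kappa_{ja}$ measurable with respect to $\mathcal F_{j-1}$. By (F5), $\kappa_{ja}\ge0$. All increments at step $j$ are therefore nonnegative multiples of one random variable, and their standard deviations add:
$$\Big(\sum_as_{ja}\Big)^2=\operatorname{Var}\Big(\sum_ap_a^j\,\Big|\,\mathcal F_{j-1}\Big).$$
The martingale $\sum_ap_a^j$ ends at $\sum_a(1+X_a)/2$. Orthogonality of its increments gives
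$$\sum_j\mathbb E\Big(\sum_a\sqrt{g_{ja}}\Big)^2\le\frac{\operatorname{Var}(\sum_aX_a)}{4\tau}.\tag{7}$$

Multiply (6) by $\rho_{ab}$, sum over edges, and apply (2) to each vector $(g_{ja})_a$. We have $\sum_ag_{ja}-\max_ag_{ja}\le\sum_{a\ne j}f_{ja}$. Equations (4) and (7) now give the theorem. ∎

## B Proof of Theorem 4.1

### B.1 Lower Bound

The excess of a set is at most the sum of the excesses of its connected components. So $\nu(\rho)$ is attained by a family of connected sets $S_i$, each of positive excess.

Put $h=0$. Put $J_{ab}=\beta$ on edges inside each $S_i$, and $J_{ab}=0$ elsewhere. On an edge with zero coupling the product belief is optimal. Hence both $Z$ and $Z_\rho$ factor over the $S_i$ and the remaining nodes, and each remaining node contributes $2$ to both.

Consider the model on one set $S$, and let $\beta\to\infty$. Then $\log Z-\beta|\mathcal E(S)|\to\log2$. Also
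$$\log Z_\rho-\beta|\mathcal E(S)|=\max_{\mathcal B}\Big[\sum H(\mathcal B_a)-\sum\rho_{ab}I(\mathcal B_{ab})-2\beta\sum\mathcal B_{ab}(x_a\ne x_b)\Big].$$
By compactness, this converges to the maximum over beliefs with no disagreements. Since $S$ is connected, such a belief has a common node marginal $q$, and its value is $(|S|-\rho(S))H(q)$. Therefore
$$\log(Z/Z_\rho)\longrightarrow\big[1-(|S|-\rho(S))_+\big]\log2=\min\{1,\operatorname{ex}(S)\}\log2.\tag{8}$$
Summing over the family proves the lower bound.

### B.2 Upper Bound

If $\nu=0$, use (F3). Otherwise let $\theta=\nu/N\in(0,1)$, and set
$$\gamma=\theta^{1/8},\qquad k=\lceil\theta^{-3/4}\rceil.$$
Then $2\le k\le2\theta^{-3/4}$ and $k^{-1/6}\le\gamma$.

Choose a maximal family of disjoint sets of size at most $k$ and excess greater than $\gamma$. It has at most $\nu/\gamma$ members, so its union $U$ satisfies $|U|\le k\nu/\gamma\le2\gamma N$. By maximality, every $S\subseteq\mathcal V\setminus U$ with $2\le|S|\le k$ has
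$$\rho(S)\le|S|-1+\gamma\le(1+\gamma)(|S|-1).$$
Thus $\rho'=\rho/(1+\gamma)$ is $k$-feasible outside $U$.

Given an attractive model, fix the spins in $U$ to their most likely joint value. This lowers $\log Z$ by at most $|U|\log2$. Apply Theorem 3.1 to the remaining spins, and extend the resulting distribution by the fixed values on $U$. Edges meeting $U$ carry no mutual information, so its marginals $\mathcal B$ satisfy
$$\log Z\le-F_{\rho'}(\mathcal B)+\big(\tfrac32+2\log2\big)\gamma N.$$

We have $F_{\rho'}=(F_\rho+\gamma F_0)/(1+\gamma)$. Since $\mathcal B$ comes from a distribution, (F2) gives
$$-F_0(\mathcal B)\le-\min_xE(x)+N\log2\le\log Z_\rho+N\log2.$$
Hence $-F_{\rho'}(\mathcal B)\le\log Z_\rho+\gamma N\log2$. The claim follows because $\frac32+3\log2<4$. ∎

## C Proofs of Lemma 5.2 and Theorem 5.1

### C.1 Proof of Lemma 5.2

Assume $C\ge1$, and let $\mathcal B$ minimize $F_{\rho'}$. Using $\mathcal B$ as a trial belief for $\rho$, it suffices to prove $I(\mathcal B_{ab})\ge cJ_{ab}^2$.

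Let $m_a$ be the mean of $\mathcal B_a$. We can move it to any $m'\in[-1,1]$ by flipping one of the two values of $x_a$ with a suitable probability. Apply this random flip in every belief containing $a$. Consistency is preserved, and by data processing no mutual information increases. The overall flip probability is $|m'-m_a|/2$, so the energy changes by at most $C(d+1)|m'-m_a|$.

By optimality, the node entropy cannot increase by more than this amount. Its derivative in the mean is $-\operatorname{artanh}m$. Hence $|m_a|\le1-\delta$, where $\delta=1-\tanh(C(d+1))$.

With node marginals fixed, an edge belief has the form $\mathcal B_a\mathcal B_b+tx_ax_b/4$, where $t$ is the covariance. Every $|t|\le\delta^2$ is admissible. The optimal $t$ maximizes $J_{ab}t-\rho'_{ab}I$, and (F6) gives $I\le t^2/\delta^2$. Comparing with $t_0=\delta^2J_{ab}/(2C)$ yields
$$J_{ab}t\ge J_{ab}t_0-t_0^2/\delta^2\ge J_{ab}t_0/2.$$
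If $J_{ab}>0$, then $t\ge t_0/2$, and (F6) gives $I(\mathcal B_{ab})\ge\delta^4J_{ab}^2/(32C^2)$. If $J_{ab}=0$, there is nothing to prove. ∎

### C.2 The Critical Weight

We first show that, over finite subsets of $\Gamma$,
$$\alpha:=\sup_{|S|\ge2}\frac{|\mathcal E(S)|}{|S|-1}=\frac{d-\iota}2.\tag{9}$$
Since $2|\mathcal E(S)|=d|S|-|\partial S|$, the right side equals $\alpha_0:=\sup_S|\mathcal E(S)|/|S|$, and $\alpha_0\le\alpha$.

Suppose $\alpha>\alpha_0$. The ratio in (9) is at most $\alpha_0|S|/(|S|-1)$, so sets with ratio above $(\alpha+\alpha_0)/2$ have bounded size. The supremum is therefore attained, and we may choose a largest maximizer $S$.

Some edge leaves $S$. By edge-transitivity, an automorphic image $S'$ of $S$ contains that edge. Then $S'$ meets $S$ and is not contained in it, and
$$|\mathcal E(S\cup S')|\ge|\mathcal E(S)|+|\mathcal E(S')|-|\mathcal E(S\cap S')|\ge\alpha(|S\cup S'|-1).$$
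This is a larger maximizer, a contradiction. So (9) holds.

Thus $\rho_c=2/(d-\iota)\le1$ is the largest constant weight satisfying (1) on all finite subsets of $\Gamma$. On $\mathcal G_n$ we have $\rho^{(\lambda)}\to2/d+\lambda(1-2/d)$. This limit equals $\rho_c$ exactly when $\lambda=\lambda_c$.

### C.3 Proof of Theorem 5.1

(a) Fix $k$. Let $U$ be the set of $o(N)$ nodes whose $k$-ball differs from that of $\Gamma$. Give weight $0$ to edges meeting $U$ and weight $\rho_c$ to all others. A connected set of at most $k$ nodes outside $U$ is isomorphic to an induced subgraph of $\Gamma$. Summing over components shows that this weight is $k$-feasible.

Its $\ell^1$ distance from $\rho^{(\lambda_c)}$ is $o(N)$. Theorem 3.1 and (F1) give
$$\log Z\le\log Z^{(\lambda_c)}+\tfrac32k^{-1/6}N+o(N),$$
uniformly over attractive models. Let $n\to\infty$ and then $k\to\infty$. Smaller $\lambda$ follow by monotonicity.

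(b) Choose $r$ strictly between $\rho_c$ and $\lim_n\rho^{(\lambda)}$. By (9), some finite $S\subset\Gamma$ has positive excess for the weight $r$. Passing to a component, we may take $S$ connected. By (8), there is a finite $\beta$ for which the zero-field model on $S$ with coupling $\beta$ has $Z>Z_r$.

By bounded degree and local convergence, $\mathcal G_n$ contains $\Omega(N)$ disjoint induced copies of $S$. Put coupling $\beta$ inside these copies and zero elsewhere. This sequence is non-degenerate. For large $n$, (F1) and the factorization in Appendix B.1 give
$$\log Z-\log Z^{(\lambda)}\ge\log Z-\log Z_r=\Omega(N).$$

(c) A non-degenerate sequence has $\sum J_{ab}^2\ge2N/(C^2d)$, by Cauchy–Schwarz. For $0\le\lambda<\lambda_c$, Lemma 5.2 and part (a) give
$$\log Z^{(\lambda)}\ge\log Z^{(\lambda_c)}+\Omega(N)\ge\log Z+\Omega(N).$$
Hence $\lambda_*>\lambda$ for all large $n$, and $\liminf_n\lambda_*\ge\lambda_c$.

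Conversely, for each $\lambda\in(\lambda_c,1]$, the sequence from part (b) has $\lambda_*\le\lambda$ for large $n$. If $\lambda_c=1$, the reverse inequality is just $\lambda_*\le1$. ∎
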